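# Replicable Pure Exploration with Variance-Aware Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

An algorithm is $\rho$-replicable if two runs that share a random seed, but see independent samples, return the same answer with probability at least $1-\rho$. For two benchmark problems, the $N$-coin problem and reinforcement learning with a simulator, the known matching lower bounds assume non-adaptive sampling. We determine the cost of replicability when the learner may choose what to sample. Our algorithm adds random bonuses to the arms and then eliminates arms using empirical variances. We prove a matching lower bound against all adaptive algorithms. This gives the complexity of the $N$-coin problem up to a universal constant, in every parameter. For reinforcement learning with $S$ states, $A$ actions, accuracy $\varepsilon$ and a fixed horizon, the complexity is $\tilde\Theta\big((SA+S^2/\rho^2)/\varepsilon^2\big)$. The $S^2A$ barrier known for parallel sampling therefore fails for adaptive learners.

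## 1 Introduction

In a stochastic multi-armed bandit, a learner repeatedly selects an arm and observes a sample from its unknown distribution. In pure exploration, only the learner's final answer is judged. When several answers are nearly equally good, noise decides among them, and a second team repeating the experiment may reach a different conclusion. Replicability [Impagliazzo et al., 2022] rules this out. We ask how many pulls it costs.

Formally, there are $K$ groups of $A\ge2$ arms each. Arm $a$ of group $i$ gives i.i.d. rewards in $[0,1]$, with mean $r_{ia}$ and standard deviation $\sigma_{ia}$. The learner pulls arms adaptively and returns one arm $y_i$ per group. The answer is *$\varepsilon$-correct* if
$$r_{i,y_i}\ge \max_a r_{ia}-\varepsilon\qquad\text{for every } i .$$
An algorithm is *$(\varepsilon,\delta)$-correct* if this holds with probability at least $1-\delta$. All of its internal randomness is contained in a seed. It is *$\rho$-replicable* if two runs with the same random seed and independent rewards give different answers with probability at most $\rho$. Both properties are required on every instance under consideration.

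Two well-studied problems reduce to this one.

- **The $N$-coin problem.** Given $0\le p<q\le 1/2$ and $N$ coins, accept every coin with bias at least $q$ and reject every coin with bias at most $p$. This is a thresholding bandit. Each coin forms a group with a constant arm placed at the threshold.
- **Reinforcement learning (RL) with a simulator.** The states are the groups, the actions are the arms, and a pull is a rollout.

### 1.1 Related Work

Locatelli et al. [2016] gave a parameter-free algorithm for fixed-budget thresholding, and Ouhamma et al. [2021] sharpened its analysis. Mukherjee et al. [2017] proposed AugUCB, which eliminates arms using empirical variances and needs no complexity input. Zhong et al. [2017] also use empirical variances. The model with several groups is due to Gabillon et al. [2011]. None of these works considers replicability.

Replicable exploration has been studied mainly in two settings.

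*1. Coins.* Impagliazzo et al. [2022] showed that a single coin carries an overhead of order $1/\rho^2$. Aamand et al. [2025] obtained constant-factor bounds for one coin. Karbasi et al. [2023] studied $N$ coins and obtained order $N^3$ for a restricted class of algorithms. Hopkins et al. [2024] reduced the upper bound to $\tilde O(N^2/\rho^2)$. Through isoperimetric tilings, they proved a nearly matching lower bound for *non-adaptive* algorithms. They also gave an efficient adaptive algorithm whose expected overhead is linear in $1/\rho$.

*2. Reinforcement learning.* Karbasi et al. [2023] and Eaton et al. [2023] gave the first replicable algorithms. Hopkins et al. [2025] achieved $\tilde O(S^2A)$ samples, with or without a simulator. Their matching lower bound assumes *parallel sampling*, in which all state–action pairs are sampled equally often. Without a simulator they proved a lower bound of $\tilde\Omega(S^2)$.

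To our knowledge, the complexity under adaptive sampling has remained open in both settings.

### 1.2 Our Contribution

We propose Replicable AugUCB (RAugUCB). The seed perturbs the arm means, which singles out one $\varepsilon$-correct answer, the *target*. The algorithm then spends a fixed budget finding the target by variance-aware elimination. The target depends only on the seed and the true means. The variance estimates and the allocation can therefore differ freely between runs.

With $\Lambda=\sum_i\max_a\sigma_{ia}$, the leading cost of replicability is
$$\Theta\!\left(\frac{\Lambda^2\log^2 A}{\rho^2\varepsilon^2}\right).$$
RAugUCB attains it without knowing the variances (Theorem 1). No adaptive algorithm does better, even if it is given bounds on them (Theorem 2). Table 1 lists the consequences.

**Table 1: Comparison with earlier bounds** (accuracy, confidence and horizon fixed)

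| Problem | Earlier upper bound | Earlier lower bound | This paper, all algorithms |
|---|---|---|---|
| $N$ coins, maximum cost | $\tilde O(N^2/\rho^2)$ | $\tilde\Omega(N^2/\rho^2)$, non-adaptive | $\Theta(N^2/\rho^2)$ |
| $N$ coins, expected cost | $\tilde O(N^2/\rho)$ | $\Omega(1/\rho)$, one coin | $\Theta(N^2/\rho)$ |
| RL with a simulator | $\tilde O(S^2A/\rho^2)$ | $\tilde\Omega(S^2A)$, parallel sampling | $\tilde\Theta(SA+S^2/\rho^2)$ |

Several ingredients come from earlier work.

- Hopkins et al. [2024] already combine random thresholds with sequential tests and pool their costs. A related cost calculation appears in nested simulation [Broadie et al., 2011; Giles and Haji-Ali, 2019].
- Exponential bonuses are from Kalai and Vempala [2005]. Lemma 1 is a winner-gap estimate in the style of Beier and Vöcking [2006]. Li et al. [2020] perturb rewards to separate action values.
- Our lower bound extends the one-coin derivative argument of Impagliazzo et al. [2022] and follows the surface-area viewpoint of Hopkins et al. [2024]. Its prior for large $A$ is modelled on the fingerprinting argument of Steinke and Ullman [2017].

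Section 2 presents the algorithm, and Section 3 proves the two bounds. Section 4 applies them to coins and to RL. Section 5 concludes.

## 2 Replicable Augmented-UCB Algorithm

**Notation and assumptions:** Logarithms are natural. The letters $C,c$ denote positive universal constants that may change between occurrences. We assume $\varepsilon\le1$ and put
$$\lambda=\frac{1+\log A}{\varepsilon},\qquad w=\frac1{4\lambda},\qquad x=\log\frac{4KA}{\delta}.$$
The seed supplies independent *bonuses* $\xi_{ia}$ with density
$$f(u)=\frac{A}{A-1}\,\lambda e^{-\lambda u},\qquad 0\le u\le \frac{\log A}{\lambda}.$$

Within one group we drop the index $i$. The *target* $a^*$ is the almost surely unique maximizer of $r_a+\xi_a$. The perturbed gaps are $\Delta_a=(r_{a^*}+\xi_{a^*})-(r_a+\xi_a)$. Since bonuses differ by at most $(\log A)/\lambda$,
$$\Delta_a\le 1/\lambda\quad\Longrightarrow\quad r_a\ge\max_b r_b-\varepsilon. \tag{1}$$

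**The Algorithm:** Each group is first screened, which leaves a short list of acceptable arms. These arms then race on fresh samples. All races draw on one pool of $T\ge\lceil\lambda\rceil$ pulls.

Let $\hat r_a$ and $\hat v_a$ be the empirical mean and variance (with divisor $n$) of the first $n$ race pulls of arm $a$. Its confidence radius is
$$s_a=\sqrt{\frac{2\hat v_aL_n}{n}}+\frac{3L_n}{n},\qquad L_n=2\log\frac{2T}{n}.$$
As in AugUCB, the radius uses the empirical variance, and its logarithm shrinks as the rounds advance. The latter device goes back to UCB-Improved [Auer and Ortner, 2010]. Here it keeps logarithms of $T$ out of the leading term.

> **Algorithm 1: RAugUCB**
>
> **Input:** tolerance $\varepsilon$, confidence $\delta$, pool $T$.
>
> Draw all bonuses from the seed. For $i=1,\dots,K$, do the following in group $i$.
>
> 1. **Screening.** For each arm $a$, draw $k=\lceil5x/w\rceil$ pairs of rewards. Let $Y_a$ be the average of half their squared differences, and set $V_a=2Y_a+2w$. Let $\tilde r_a$ be the mean of $\lceil 3V_ax/w^2\rceil$ further rewards.
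> 2. Set $B=\{a:\tilde r_a+\xi_a\ge\max_b(\tilde r_b+\xi_b)-2w\}$ and $n=\lceil\lambda\rceil$.
> 3. **Race.** While $|B|>1$ and the pool can pay for the round:
>    - bring every arm of $B$ up to $n$ race pulls;
>    - delete every $a$ with $\hat r_a+\xi_a+s_a<\max_{b\in B}(\hat r_b+\xi_b-s_b)$;
>    - double $n$.
> 4. Let $y_i$ be the smallest index in $B$.
>
> **Output:** $(y_1,\dots,y_K)$.

The set $B$ never becomes empty, because the arm with the largest lower bound is kept. The running time is linear in the number of pulls.

## 3 Theoretical Results

Define
$$\sigma_i=\max_a\sigma_{ia},\qquad \Lambda=\sum_{i=1}^K\sigma_i .$$
Ordinary variance-aware complexities are sums of variances. Replicability is instead governed by $\Lambda^2$, the square of a sum of standard deviations.

For RL we also need *staged* problems, in which the arms of group $i$ may depend on the answers $y_1,\dots,y_{i-1}$. For these, $\sigma_{ia}$ denotes a deterministic upper bound on the standard deviation. Targets are defined recursively: $a_i^*$ is the target among the arms determined by $a_1^*,\dots,a_{i-1}^*$.

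**Theorem 1.** *For a universal constant $C$, let*
$$\kappa(T)=C\left(\frac{\lambda\Lambda}{\sqrt T}+\frac{K\lambda\log^2(2T/\lambda)}{T}\right).$$
*On every instance, staged or not, RAugUCB satisfies the following.*

*(a) With probability at least $1-\delta$, the answer is $\varepsilon$-correct and screening uses at most $Cx\sum_{i,a}(\lambda^2\sigma_{ia}^2+\lambda)$ pulls. Screening never uses more than $CxKA\lambda^2$ pulls.*

*(b) The answer differs from the vector of targets with probability at most $\delta+\kappa(T)$.*

*(c) The races use at most $T$ pulls, and at most $(\delta+\kappa(T))T$ in expectation.*

*In particular, RAugUCB is $\rho$-replicable if $\delta\le\rho/4$ and*
$$T\ge C\left(\frac{\lambda^2\Lambda^2}{\rho^2}+\frac{K\lambda}{\rho}\log^2\frac{2K}{\rho}\right). \tag{2}$$

The proof uses a lemma which shows that the target has few close rivals, whatever the means are.

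**Lemma 1.** *Fix a group. Let $Z=(Z_1,\dots,Z_A)$ be nonnegative and independent of the bonuses, with $\mathbb E Z_a\le z$ for all $a$. Put*
$$M(Z)=\#\{b\ne a^*:\ \Delta_b\le\min(1/\lambda,\ Z_{a^*}+Z_b)\}.$$
*Then $\mathbb E M(Z)\le17\lambda z$.*

*Proof.* Fix $a\ne b$ and $0\le t\le1/\lambda$. Let $E_{ab}$ be the event that $a$ maximizes $r_j+\xi_j$ over $j\ne b$, and let $m=\max_{j\neq b}(r_j+\xi_j)-r_b$. Neither depends on $\xi_b$. Up to a null set,
$$\{a^*=a,\ \Delta_b\le t\}=E_{ab}\cap\{m-t\le\xi_b\le m\}.$$

Condition on all bonuses except $\xi_b$. If $m<0$, this event is impossible. If $m\ge0$, then throughout $[m-t,m]$,
$$f\le e\lambda\,\frac{Ae^{-\lambda m}}{A-1}\le e\lambda\left(\mathbb P(\xi_b>m\mid m)+\frac1{A-1}\right),$$
because $\mathbb P(\xi_b>m\mid m)=(Ae^{-\lambda m}-1)_+/(A-1)$. The event $\xi_b>m$ means $a^*=b$. Hence $\mathbb P(a^*=a,\Delta_b\le t)\le c_{ab}t$, where
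$$c_{ab}=e\lambda\left(\mathbb P(E_{ab},\,a^*=b)+\frac{\mathbb P(E_{ab})}{A-1}\right).$$

For each $b$, the events $E_{ab}$ with $a\ne b$ form a partition. Therefore
$$\sum_{a\ne b}c_{ab}=e\lambda\Big(1+\frac A{A-1}\Big)\le3e\lambda .$$
Conditioning on $Z$ gives $\mathbb EM(Z)\le\sum_{a\ne b}c_{ab}\,\mathbb E(Z_a+Z_b)\le6e\lambda z\le 17\lambda z$. ∎

*Proof of Theorem 1.* We treat screening first. We then bound the probability of deleting a target and the number of pulls the races request, and combine these on a favourable event. Staged problems are handled last.

**Screening:** Bernstein's inequality states that the mean of $n$ i.i.d. variables in $[0,1]$ with variance at most $v$ deviates from its expectation by more than $t$ with probability at most $2\exp(-nt^2/(2v+2t/3))$.

Fix an arm with variance $\sigma^2$. Half a squared difference lies in $[0,1]$ and has mean $\sigma^2$, so its variance is at most $\sigma^2$. With $t=\sigma^2/2+w$, the exponent is at least $3kt/14\ge x$. Thus, except with probability $2e^{-x}$,
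$$\sigma^2\le V_a\le3\sigma^2+4w .$$
In that case $2\sigma^2+2w/3\le3V_a$. A second application then gives $|\tilde r_a-r_a|\le w$, except with probability $2e^{-x}$.

By a union bound, all these inequalities hold with probability at least $1-\delta$. We then say that screening *succeeds*. On this event, the initial list of every group satisfies
$$a^*\in B\subseteq\{a:\Delta_a\le1/\lambda\}. \tag{3}$$
Correctness follows from (1). The pull counts follow from $V_a\le3\sigma^2+4w$ on this event and from $V_a\le3/2$ always. This proves (a).

**Arm Elimination:** Generate the race rewards of every arm in advance, independently of the bonuses. Then $\hat r_a$ and $s_a$ are defined for every arm and every $n$.

Let $\mathcal N$ be the set of numbers $\lceil\lambda\rceil2^j\le T$ with $j\ge0$. The *free race* of a group runs the rounds in $\mathcal N$, ignoring the pool, until one arm remains.

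The empirical Bernstein inequality [Audibert et al., 2009, Theorem 1] states that, for rewards in $[0,1]$ and any $L>0$,
$$\mathbb P\Big(|\hat r_a-r_a|>\sqrt{2\hat v_aL/n}+3L/n\Big)\le3e^{-L}.$$
For $L=L_n$, the right side is at most $(n/T)^2$. Put $W^n_a=(|\hat r_a-r_a|-s_a)_+$. By Cauchy–Schwarz,
$$\mathbb EW^n_a\le\frac{\sigma_i}{\sqrt n}\cdot\frac nT=\frac{\sigma_i\sqrt n}{T}.$$

Suppose (3) holds and arm $b$ causes the deletion of $a^*$ in round $n$. Then
$$\Delta_b<(r_{a^*}-\hat r_{a^*}-s_{a^*})+(\hat r_b-r_b-s_b)\le W^n_{a^*}+W^n_b,$$
so $M(W^n)\ge1$. By Lemma 1, the probability that (3) holds and the free race deletes the target is at most
$$17\lambda\sum_{n\in\mathcal N}\frac{\sigma_i\sqrt n}{T}\le\frac{60\lambda\sigma_i}{\sqrt T}. \tag{4}$$

**Demand on the Pool:** Let $D_i$ be the number of pulls requested by the free race of group $i$. If several arms remain after the last round in $\mathcal N$, include the request for the next round. In that case $D_i>T$.

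Let $\mathcal G_i$ be the event that (3) holds in group $i$ and its target is never deleted. Put $Z^n_a=|\hat r_a-r_a|+s_a$. On $\mathcal G_i$, a rival $b$ survives round $n$ only if $\Delta_b\le Z^n_{a^*}+Z^n_b$.

Whenever the race continues, the number of active arms is at most twice the number of rivals. So the round after round $n$ requests at most $2nM(Z^n)$ pulls. Likewise, the first round requests at most $2\lceil\lambda\rceil M(Z^0)$ pulls, where $Z^0_a=1/(2\lambda)$. Consequently,
$$
\begin{aligned}
\mathbb E[D_i\mathbb 1_{\mathcal G_i}]
&\overset{(a)}{\le}17\lceil\lambda\rceil+34\lambda\sum_{n\in\mathcal N}\Big(\sigma_i\sqrt n+\sigma_i\sqrt{2nL_n}+3L_n\Big)\\
&\overset{(b)}{\le}C\lambda\Big(\sigma_i\sqrt T+\log^2(2T/\lambda)\Big).
\end{aligned}\tag{5}
$$

- Step $(a)$ uses Lemma 1 with $\mathbb E|\hat r_a-r_a|\le\sigma_i/\sqrt n$ and $\mathbb E\sqrt{\hat v_a}\le\sigma_i$.
- For $(b)$, number the rounds backwards by $j=0,1,\dots$. Then $T2^{-j-1}<n\le T2^{-j}$, so $L_n\le2(j+2)\log2$. Also $j\le\log_2(T/\lambda)$.

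**Favourable Event:** Let $\mathcal G=\bigcap_i\mathcal G_i$ and $D=\sum_iD_i$. On $\mathcal G\cap\{D\le T\}$, the pool pays for every request, and every race ends with only its target. By (4), (5) and Markov's inequality, the complement of this event has probability at most
$$\mathbb P(\mathcal G^c)+\frac{\mathbb E[D\mathbb 1_{\mathcal G}]}{T}\le\delta+\kappa(T).$$
This proves (b). The number of race pulls is at most $T\mathbb 1_{\mathcal G^c}+D\mathbb 1_{\mathcal G}$, which proves (c).

Two runs with the same seed have the same targets, so they disagree with probability at most $2(\delta+\kappa(T))$. Condition (2), with a large enough constant, gives $\kappa(T)\le\rho/4$.

**Staged Problems:** Conditionally on the past, screening fails in a group with probability at most $\delta/K$, whatever its arms are. So (a) is unchanged.

For (b) and (c), consider an ideal run in which group $i$ always receives the arms determined by the earlier *targets*. These arms depend only on earlier bonuses. Hence (4) and (5) hold conditionally on those bonuses.

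Give the real run the same rewards as the ideal run for as long as its answers equal the targets. By induction on $i$, the two runs coincide on the ideal event $\mathcal G\cap\{D\le T\}$. The real run uses at most $T$ race pulls in any case, so both bounds follow as before. ∎

The next theorem shows that the first term of (2) cannot be improved.

**Theorem 2.** *Let $\rho,\delta\le1/32$, $\varepsilon\le1/8$ and $\sigma_1,\dots,\sigma_K\in(0,1/4]$. Consider the instances in which all arms of group $i$ have standard deviation at most $\sigma_i$. Suppose an adaptive algorithm is $\rho$-replicable and $(\varepsilon,\delta)$-correct on these instances. Suppose also that on each of them it uses at most $T\le\infty$ pulls, and at most $\bar T$ in expectation. Then*
$$T\ge c\,\frac{\lambda^2\Lambda^2}{\rho^2},\qquad \bar T\ge c\,\frac{\lambda^2\Lambda^2}{\rho}.$$

The idea is to move all arms at once, each by one unit of its own noise. In such a direction every pull carries at most one unit of Fisher information, so the allocation does not matter.

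Consider arms indexed by $j$, with parameters $\theta_j$ in compact intervals. Call arm $j$ *regular with scale $c_j$* if:

- its density with respect to a fixed finite measure is $\phi_j(\theta_j,\cdot)^2$;
- $\phi_j$ is continuously differentiable in $\theta_j$, and both $\phi_j$ and $\partial\phi_j$ are bounded;
- $4\int(\partial\phi_j)^2\le c_j^{-2}$.

Arms with known constant rewards may also be present. They carry no information.

**Lemma 2.** *Suppose an algorithm on regular arms has finitely many possible answers. At every $\theta$, let it be $\rho$-replicable and use at most $T<\infty$ pulls, and at most $\bar T$ in expectation. Then there are continuously differentiable functions $G_y\ge0$, one for each answer $y$, such that at every $\theta$:*

1. $G_y(\theta)\le2\,\mathbb P_\theta(\text{the answer is }y)$;
2. $\sum_yG_y(\theta)\ge1-4\rho$;
3. $\sum_y\sum_jc_j|\partial_jG_y(\theta)|\le R$, *where* $R=\min\big(12\rho\sqrt T,\ 6\sqrt{\rho\bar T}\big)$.

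*Proof.* Fix the seed $\omega$. Let $P_y(\theta,\omega)$ be the probability of answer $y$, and let $n(\theta,\omega)$ be the expected number of pulls. The function $P_y$ is a finite sum of integrals of products of at most $T$ densities. Regularity lets us differentiate it under the integral sign.

Fix $\theta$ and $y$, and set $v_j=c_j\operatorname{sign}(\partial_jP_y)$. If pull $t$ is of arm $j_t$ and returns $X_t$, the score in direction $v$ is
$$U=\sum_t2v_{j_t}\,\frac{\partial\phi_{j_t}}{\phi_{j_t}}(\theta_{j_t},X_t).$$
Its terms are martingale differences with conditional second moments at most $1$. So $\mathbb EU=0$ and $\mathbb EU^2\le n(\theta,\omega)$. The likelihood is a square, so its derivative vanishes wherever it does. Therefore
$$\sum_jc_j|\partial_jP_y|=\operatorname{Cov}\big(\mathbb 1\{\text{answer}=y\},U\big)\le\tfrac12\sqrt{n(\theta,\omega)}. \tag{6}$$

Call the seed *undecided* at $\theta$ if $\max_yP_y<3/4$. Given the seed, two runs disagree with probability $1-\sum_yP_y^2\ge1-\max_yP_y$. By Markov's inequality, the seed is undecided with probability at most $4\rho$.

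Choose a continuously differentiable $\psi$ with $\psi=0$ on $[0,1/2]$, $\psi=1$ on $[3/4,1]$ and $0\le\psi'\le6$. Define
$$G_y(\theta)=\mathbb E_\omega\,\psi\big(P_y(\theta,\omega)\big).$$
Property 1 follows from $\psi(u)\le2u$. Property 2 holds because every decided seed contributes $1$ to the sum.

For property 3, note that $\psi'(P_y)\ne0$ for at most one $y$, and only when the seed is undecided. By (6) and dominated convergence,
$$\sum_y\sum_jc_j|\partial_jG_y|\le3\,\mathbb E_\omega\Big[\sqrt{n(\theta,\omega)}\;\mathbb 1\{\omega\text{ undecided}\}\Big].$$
This is at most $12\rho\sqrt T$ because $n\le T$. It is at most $6\sqrt{\rho\bar T}$ by Cauchy–Schwarz. ∎

*Proof of Theorem 2.* First let $T<\infty$. For $\theta\in[1/4,3/4]$ and $\sigma\le1/4$, put
$$\phi(\theta,u)=\sqrt{\tfrac4{3\sigma}}\,\cos^2\frac{\pi(u-\theta)}{2\sigma}\quad\text{for }|u-\theta|\le\sigma,$$
and $\phi=0$ elsewhere. The density $\phi^2$ is supported in $[0,1]$. It has mean $\theta$ and standard deviation at most $\sigma$. Since $4\int(\partial\phi)^2=4\pi^2/(3\sigma^2)\le16/\sigma^2$, it is regular with scale $\sigma/4$. We use it with $\sigma=\sigma_i$ in group $i$, and we show that $R\ge c\lambda\Lambda$.

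**One Unknown Arm per Group:** Give arm $1$ of group $i$ the mean $\theta_i\in[\frac12-2\varepsilon,\frac12+2\varepsilon]$. Make all other arms constant at $1/2$. Let $F_i=\sum_{y:\,y_i=1}G_y$.

At the lower endpoint of $\theta_i$, choosing arm $1$ is incorrect, so $F_i\le2\delta$. At the upper endpoint, every other choice is incorrect, so $F_i\ge1-4\rho-2\delta$. Both bounds hold for all values of the other parameters. With $\theta$ uniform on the box, integration along coordinate $i$ gives
$$\mathbb E|\partial_iF_i|\ge\frac{1-4\rho-4\delta}{4\varepsilon}\ge\frac1{8\varepsilon}. \tag{7}$$
Multiply by $\sigma_i/4$, sum over $i$ and apply property 3. This gives $R\ge\Lambda/(32\varepsilon)$, which suffices for $A<144$.

**Many Unknown Arms per Group:** Let $A\ge144$ and $\eta=(\log A)/(2\varepsilon)$. Give arm $(i,a)$ the mean $1/4+u_{ia}$. Draw the $u_{ia}$ independently from the density $g(u)\propto e^{-\eta u}$ on $[0,2\varepsilon]$. Put
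$$F_{ia}=\sum_{y:\,y_i=a}G_y,\qquad \chi(u)=\min(1,\eta u).$$

Integrate by parts in $u_{ia}$. The boundary term vanishes at $0$ and is nonnegative at $2\varepsilon$. Since $g'=-\eta g$,
$$\mathbb E|\partial_{ia}F_{ia}|\ge\mathbb E[\chi\,\partial_{ia}F_{ia}]\ge\mathbb E[(\eta\chi-\chi')F_{ia}]\ge\eta\,\mathbb E\big[(1-2\cdot\mathbb 1\{u_{ia}\le1/\eta\})F_{ia}\big].$$
Summing over $a$ and using properties 1 and 2,
$$\sum_a\mathbb E|\partial_{ia}F_{ia}|\ge\eta\Big(1-4\rho-4\,\mathbb P(u_{i,y_i}\le1/\eta)\Big). \tag{8}$$

If $u_{i,y_i}\le1/\eta$, then either the answer is incorrect or every $u_{ia}$ is at most $1/\eta+\varepsilon$. Each $u_{ia}$ exceeds that value with probability at least $1/(e\sqrt A)-1/A$. Thus
$$\mathbb P(u_{i,y_i}\le1/\eta)\le\delta+e^{1-\sqrt A/e}\le\delta+\tfrac1{30}.$$
The right side of (8) is therefore at least $\eta/2$. Multiplying by $\sigma_i/4$ and summing over $i$ gives $R\ge\Lambda\log A/(16\varepsilon)$.

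**Unbounded Runs:** If $T=\infty$ and $\bar T<\infty$, stop the algorithm after $T'$ pulls with a fixed answer. This increases $\delta$ by at most $\bar T/T'$ and $\rho$ by at most $2\bar T/T'$. The numerical estimates above have slack, so letting $T'\to\infty$ proves the bound on $\bar T$. ∎

The two theorems have a fixed-budget reading. Fix $K$, $A$, $\varepsilon$ and the $\sigma_i$. As the budget $T$ grows, the least attainable worst-case probability of disagreement is $\Theta\big(\Lambda\log A/(\varepsilon\sqrt T)\big)$. RAugUCB with $\delta=1/T$ attains it without being told $\Lambda$, since screening then costs only $O(\log T)$ pulls.

## 4 Applications to Coins and Reinforcement Learning

**Theorem 3 ($N$ coins).** *Let $0\le p<q\le1/2$ and $\rho,\delta\le1/32$. Among adaptive $\rho$-replicable algorithms that solve the $N$-coin problem with error probability at most $\delta$, the optimal maximum number of flips is*
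$$\Theta\!\left(\frac{q}{(q-p)^2}\Big(\frac{N^2}{\rho^2}+N\log\frac1\delta\Big)\right).$$
*The optimal worst-case expected number of flips is*
$$\Theta\!\left(\frac{q}{(q-p)^2}\Big(\frac{N^2}{\rho}+N\log\frac1\delta\Big)\right).$$
*The constants are universal, and one algorithm attains both bounds.*

*Proof.* **Upper Bound:** Pair each coin with a constant arm of value $(p+q)/2$. Choosing the coin means accepting it. Take $\varepsilon=(q-p)/4$, so that every $\varepsilon$-correct answer solves the coin problem. Put $\delta'=\min(\delta,\rho)/8$, and draw the bonuses of all $N$ groups.

First flip each coin $\lceil3\log(N/\delta')/q\rceil$ times, and accept it at once if its frequency exceeds $2q$. By Chernoff's bounds, except with probability $\delta'$, every accepted coin has bias above $q$ and every remaining coin has bias at most $4q$. The accepted coins then agree with their targets, by (1). The remaining coins have variance at most $4q$.

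Run RAugUCB on the remaining groups, with confidence $\delta'$ and pool $T=\lceil Cq\lambda^2N^2/\rho^2\rceil$. Here $\lambda=\Theta(1/(q-p))$ and $q\lambda\ge1$, so (2) holds. Abort with a fixed answer if screening would exceed $CNq\lambda^2\log(N/\delta')$ flips. This does not happen when both the first step and screening succeed.

The error probability is at most $2\delta'\le\delta$. The answer misses the targets with probability at most $2\delta'+\rho/4\le\rho/2$, so the algorithm is $\rho$-replicable. The races cost at most $T$, and at most $\rho T$ in expectation. All other flips number $O(Nq\lambda^2\log(N/\delta'))$. Finally,
$$N\log(N/\delta')\le N\log(1/\delta)+CN^2/\rho .$$

**Lower Bound:** Write a bias as $\sin^2(\theta/2)$. With $\phi(\theta,1)=\sin(\theta/2)$ and $\phi(\theta,0)=\cos(\theta/2)$, a coin is regular with scale $1$. The biases in $[p,q]$ correspond to an interval of length
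$$\ell=\int_p^q\frac{dt}{\sqrt{t(1-t)}}\le\frac{2\sqrt2\,(q-p)}{\sqrt q}.$$
The argument for (7) gives $R\ge N/(2\ell)$. This yields both terms containing $\rho$. Unbounded runs are handled as before.

The remaining term is standard. Suppose two instances differ in one arm only, with laws $\nu$ and $\nu'$, and no answer is correct for both. By the chain rule and data processing, that arm is pulled at least
$$\frac{\log(1/(2.4\delta))}{\mathrm{KL}(\nu,\nu')} \tag{9}$$
times in expectation under the first instance [Kaufmann et al., 2016]. Start with all biases equal to $p$, and raise one to $q$. The divergence is at most $2(q-p)^2/q$. Summing (9) over the coins completes the proof. ∎

Now consider a Markov decision process with $S$ states, $A\ge2$ actions, horizon $H$ and random rewards in $[0,1]$. A simulator call at $(h,s,a)$ returns a reward and a next state. Write $V_h^\pi,Q_h^\pi$ for the value functions of a policy $\pi$, and $V_h^*,Q_h^*$ for the optimal ones. A deterministic policy is $\varepsilon$-optimal if $V_h^\pi(s)\ge V_h^*(s)-\varepsilon$ for all $h$ and $s$.

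**Theorem 4 (RL with a simulator).** *Let $\varepsilon\le1/16$ and $\rho,\delta\le1/32$. There is a $\rho$-replicable algorithm that returns a deterministic $\varepsilon$-optimal policy with probability at least $1-\delta$, and never makes more than*
$$C\,\frac{\log^2A}{\varepsilon^2}\left(SAH^6\log\frac{SAH}{\delta\rho}+\frac{S^2H^7}{\rho^2}\right)$$
*simulator calls. Conversely, every algorithm with these two guarantees needs, in the worst case, at least*
$$\frac c{\varepsilon^2}\left(SA\log\frac1\delta+\frac{S^2\log^2A}{\rho^2}\right)$$
*calls.*

*Proof.* **Upper Bound:** We build the policy backwards, as in Bagnell et al. [2003]. The groups are the $K=SH$ pairs $(h,s)$, taken in order of decreasing $h$. The answer in group $(h,s)$ becomes $\pi_h(s)$.

To pull arm $a$, take action $a$ at $(h,s)$ and then follow the part of $\pi$ already chosen. Return the total reward divided by $H$. This costs at most $H$ calls and gives a reward in $[0,1]$ with mean $Q_h^\pi(s,a)/H$. The result is a staged problem with $\sigma_{ia}\le1/2$.

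Run RAugUCB with tolerance $\varepsilon/H^2$ and confidence $\min(\delta,\rho/4)$. Then $\lambda=H^2(1+\log A)/\varepsilon$, and the pool $T=\lceil C\lambda^2K^2/\rho^2\rceil$ satisfies (2). Theorem 1 gives replicability. It also bounds the number of calls by $H(CxKA\lambda^2+T)$, which is the stated bound.

With probability at least $1-\delta$, we have $V_h^\pi(s)\ge\max_aQ_h^\pi(s,a)-\varepsilon/H$ for all $h$ and $s$. On that event,
$$\|V_h^*-V_h^\pi\|_\infty\le\|V_{h+1}^*-V_{h+1}^\pi\|_\infty+\varepsilon/H .$$
Backward induction shows that $\pi$ is $\varepsilon$-optimal.

**Lower Bound:** Place an instance with $K=S$ groups at the first step. Make all later rewards zero and all transitions fixed. An $\varepsilon$-optimal policy then gives an $\varepsilon$-correct answer. Theorem 2 with $\sigma_i=1/4$ gives the second term.

For the first term, use Bernoulli arms. In each group, let arm $1$ have mean $1/2+2\varepsilon$ and let the others have mean $1/2$. Raising any one of these other $S(A-1)$ arms to $1/2+4\varepsilon$ changes the unique correct answer. The divergence is at most $C\varepsilon^2$. Summing (9) over these arms finishes the proof. ∎

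For a fixed horizon, the term containing $1/\rho^2$ is tight up to a constant, including its factor $\log^2A$. The other term is tight up to logarithms. For constant $\rho$, the saving over $S^2A$ is a factor of order $\min(S,A)$, up to logarithms. Once $A\ge S/\rho^2$, replicability costs only logarithmic factors over ordinary learning.

## 5 Conclusion

Random bonuses turn replicable selection into an exact identification problem whose hardest comparisons are rare. Variance-aware elimination with a shared budget spends its pulls on those comparisons. A Fisher-information argument shows that no adaptive allocation improves the leading cost. This determines the adaptive complexity of the $N$-coin problem. It also determines, up to logarithms, the dependence of replicable RL with a simulator on $S$, $A$, $\varepsilon$ and $\rho$.

We have not determined the optimal dependence on the horizon, or the logarithms in the $SA$ term. Our RL algorithm also needs the simulator to return to its hardest states. Whether $\tilde O(SA+S^2)$ samples suffice without one is not settled here.

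## References

- A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Narayanan, S. Silwal. On the structure of replicable hypothesis testers. Preprint, 2025.
- J.-Y. Audibert, R. Munos, C. Szepesvári. Exploration–exploitation tradeoff using variance estimates in multi-armed bandits. *Theoretical Computer Science*, 2009.
- P. Auer, R. Ortner. UCB revisited: improved regret bounds for the stochastic multi-armed bandit problem. *Periodica Mathematica Hungarica*, 2010.
- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. *NIPS*, 2003.
- R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.
- M. Broadie, Y. Du, C. Moallemi. Efficient risk estimation via nested sequential simulation. *Management Science*, 2011.
- E. Eaton, M. Hussing, M. Kearns, J. Sorrell. Replicable reinforcement learning. *NeurIPS*, 2023.
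- V. Gabillon, M. Ghavamzadeh, A. Lazaric, S. Bubeck. Multi-bandit best arm identification. *NIPS*, 2011.
- M. B. Giles, A.-L. Haji-Ali. Multilevel nested simulation for efficient risk estimation. *SIAM/ASA Journal on Uncertainty Quantification*, 2019.
- M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.
- M. Hopkins, S. Liu, C. Ye, Y. Yoshida. From generative to episodic: sample-efficient replicable reinforcement learning. Preprint, 2025.
- R. Impagliazzo, R. Lei, T. Pitassi, J. Sorrell. Reproducibility in learning. *STOC*, 2022.
- A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- A. Karbasi, G. Velegkas, L. Yang, F. Zhou. Replicability in reinforcement learning. *NeurIPS*, 2023.
- E. Kaufmann, O. Cappé, A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
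- G. Li, Y. Wei, Y. Chi, Y. Gu, Y. Chen. Breaking the sample size barrier in model-based reinforcement learning with a generative model. *NeurIPS*, 2020.
- A. Locatelli, M. Gutzeit, A. Carpentier. An optimal algorithm for the thresholding bandit problem. *ICML*, 2016.
- S. Mukherjee, N. K. Purushothama, N. Sudarsanam, B. Ravindran. Thresholding bandits with augmented UCB. *IJCAI*, 2017.
- R. Ouhamma, R. Degenne, P. Gaillard, V. Perchet. Online sign identification: minimization of the number of errors in thresholding bandits. *NeurIPS*, 2021.
- T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. *FOCS*, 2017.
- J. Zhong, Y. Huang, J. Liu. Asynchronous parallel empirical variance guided algorithms for the thresholding bandit problem. arXiv:1704.04567, 2017.
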